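\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jk}{{Y\langle j|k\rangle}}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title[ ]{Limit Theory for Counterfactual Distributions by Continuous Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A counterfactual distribution combines the conditional distribution of an
outcome in one population with the covariate distribution of another.
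Chernozhukov, Fern\'andez-Val, and Melly (2013) proved that plug-in estimators
of these distributions and of their quantile functions obey a joint functional
central limit theorem whenever the first stage estimators do. Their proof
applies the functional delta method to three operators: the counterfactual
operator, the monotone rearrangement, and the inverse. We give a short proof of
the same theorem, under the same conditions, that differentiates none of them.
The limit theorems it uses are Slutsky's lemma and the ordinary continuous
mapping theorem.

Along the way we obtain a deterministic bound on the error in the linear
approximation of an estimated quantile. The bound does not require the estimated
distribution function to be monotone, and it holds with or without
rearrangement. We also recover the validity of the bootstrap.
\end{abstract}

\maketitle

\section{Introduction}

Many questions in policy and decomposition analysis concern a distribution that
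no population exhibits (Stock, 1989, DiNardo, Fortin, and Lemieux, 1996, Machado
and Mata, 2005). For example, one may ask how women's wages would be distributed
if women were paid like men with the same characteristics. The usual answer
integrates an estimate of the conditional distribution of men's wages against an
estimate of the distribution of women's characteristics. To obtain quantiles,
one sorts the resulting curve, which need not be monotone, and inverts it.
Inference on these objects rests on Theorem 4.1 of Chernozhukov,
Fern\'andez-Val, and Melly (2013, CFM hereafter), which transfers a functional
central limit theorem from the two first stage estimators to the counterfactual
distribution and quantile functions.

The purpose of this paper is to give a simpler proof of that theorem. The proof
in CFM, which is the only one we know of at this level of generality, has four
components. It establishes the Hadamard differentiability of the counterfactual
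operator (CFM, Lemma D.1). It imports the Hadamard differentiability of the
rearrangement (Chernozhukov, Fern\'andez-Val, and Galichon, 2010) and that of
the inverse (Doss and Gill, 1992). It then passes through each operator by the
functional delta method. We replace all four components by two elementary
observations, which we prove in full.

The first observation is that the distribution part has no remainder term, if
the estimated covariate distribution is left in place. Without population
labels, the estimation error is exactly
\begin{equation}\label{eq:intro}
\sqrt n(\widehat F-F)(y)
=\int \sqrt n(\widehat F_{Y|X}-F_{Y|X})(y|x)\,d\widehat F_X(x)
+\sqrt n\int F_{Y|X}(y|x)\,d(\widehat F_X-F_X)(x).
\end{equation}
The last term converges by assumption. The other term is a fixed function of a
weakly convergent process and a consistent estimator. All we need is that this
function is continuous, which one sees from a Riemann sum.

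The second observation is that the estimated $\tau$-quantile is located by the
\emph{sign} of $\widehat F-\tau$. Let $q$ be the true quantile and $f$ the
density, and put $y_0=q-(\widehat F(q)-\tau)/f(q)$. Comparison with a straight
line shows that $\widehat F-\tau$ is negative to the left of a very short
interval around $y_0$, and positive to the right of it. Whatever $\widehat F$
does inside that interval, its inverse at $\tau$ lies there, both before and
after sorting. Thus monotone and non-monotone estimators are treated together,
and the limit law of the rearranged curve is never needed.

Both observations have antecedents. Beutner and Z\"ahle (2014) used an exact
representation and the continuous mapping theorem in place of a delta method for
$U$- and $V$-statistics. The continuity we need is of a classical kind (Ranga
Rao, 1962). We prove it by approximation on rectangles, the device that CFM use
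for one of their four remainder terms; this is the part of their argument that
we keep. Linearizing a quantile through inequalities for the distribution
function goes back to Bahadur (1966), Ghosh (1971), and Vervaat (1972), and
Puhalskii (1994) treats first passage times. Closest to our second observation
is Proposition 2 of Chernozhukov, Fern\'andez-Val, and Galichon (2010), which
also localizes near the roots of the curve and also works with the measure of a
sublevel set. That result computes a derivative and allows the population curve
to be non-monotone, and neither feature is needed here. Daouia and Park (2013)
and Westling, van der Laan, and Carone (2020) use equicontinuity to show that
monotonization by envelopes and by isotonic regression is asymptotically
negligible. Our contribution is the proof as a whole, and in particular the
single inequality that disposes of sorting and inversion at once. The theorems
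themselves are due to CFM.

Section 2 defines the parameters and estimators. Section 3 states the limit
theorem and its bootstrap counterpart, and Section 4 concludes. The Appendix
contains the notation, the tools, and the proofs. The entire proof of the main
theorem is in Appendix \ref{app:main}.

\section{The Setting}

\subsection{Counterfactual distributions and quantiles}

We keep the framework of CFM. There is a finite set $\cK$ of populations.
Population $k$ has a covariate distribution $F_{X_k}$ with support
$\cX_k\subseteq\R^{d_x}$. Each population $j$ in a subset $\cJ\subseteq\cK$ also
has a conditional distribution function $F_{Y_j|X_j}$ of a real outcome, which
is studied on a region $\cY_j\subseteq\R$. Neither $\cY_j$ nor $\cX_k$ has to be
bounded. Juxtaposed index sets denote products, so that
$\cY_j\cX_j=\cY_j\times\cX_j$ and
$\cY\cJ\cK=\{(y,j,k):y\in\cY_j,\ j\in\cJ,\ k\in\cK\}$.

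When $\cX_k\subseteq\cX_j$, the counterfactual distribution and quantile
functions are
\[
F_\jk(y):=\int_{\cX_k}F_{Y_j|X_j}(y|x)\,dF_{X_k}(x),
\qquad
Q_\jk(\tau):=F_\jk^{\leftarrow}(\tau),
\]
where the left-inverse, recalled in Appendix \ref{app:notation}, is taken over
$\cY_j$.

\subsection{Estimation of counterfactual distributions and quantiles}

As in CFM, the first stage consists of Borel functions
$\widehat F_{Y_j|X_j}:\cY_j\cX_j\to[0,1]$ and probability measures
$\widehat F_{X_k}$ on $\cX_k$, computed from samples of sizes $n_j$ and $n_k$.
The samples may be dependent. The plug-in estimators are
\[
\widehat F_\jk(y):=\int_{\cX_k}\widehat F_{Y_j|X_j}(y|x)\,d\widehat F_{X_k}(x),
\qquad
\widehat Q_\jk(\tau):=\widehat F_\jk^{r\leftarrow}(\tau).
\]
Here $\widehat F^r_\jk$ is $\widehat F_\jk$ itself if this function is
nondecreasing, and otherwise is its increasing rearrangement over a bounded
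Borel set $B_{jk}\subseteq\cY_j$. CFM rearrange over the interval $[a,b]$ of
Theorem \ref{thm:main} below. We allow any $B_{jk}$ that contains the
$\epsilon$-enlargement named in that theorem.\footnote{If $\widehat Q_\jk$ is
unbounded on the set of quantile indices under study, we replace it by zero. The
proof shows that the probability of this event tends to zero.}

\section{Inference Theory under General Conditions}

Limits are taken as a sample size index $n$ tends to infinity.

\subsection{Limit theory}

The following are the two conditions of CFM.

\medskip
\textbf{Condition S.} \textit{(a) $\cX_k\subseteq\cX_j$ for every
$(j,k)\in\cJ\cK$. (b) For every $k\in\cK$, $n_k$ is nondecreasing in $n$ and
$n/n_k\to s_k\in[0,\infty)$.}
\medskip

Define the first stage processes
\[
\widehat Z_j(y,x):=\sqrt{n_j}\,(\widehat F_{Y_j|X_j}-F_{Y_j|X_j})(y|x),
\qquad
\widehat G_k(g):=\sqrt{n_k}\int g\,d(\widehat F_{X_k}-F_{X_k}).
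\]
Let $\rho$ be a standard metric on the extended Euclidean space, and let
$\lambda_k$ be the $L^2(F_{X_k})$ semimetric.

\medskip
\textbf{Condition D.} \textit{A class $\cF$ of measurable functions, totally
bounded under each $\lambda_k$, contains the indicator of every rectangle and
every function $F_{Y_j|X_j}(y|\cdot)$ with $y\in\cY_j$ and $j\in\cJ$.
(a) Jointly in $(j,k)\in\cJ\cK$,
\[
(\widehat Z_j,\widehat G_k)\wto(Z_j,G_k)
\quad\text{in }\ell^\infty(\cY_j\cX_j)\times\ell^\infty(\cF).
\]
The joint limit is tight and Gaussian with mean zero. Almost surely, $Z_j$ is
uniformly $\rho$-continuous and $G_k$ is uniformly $\lambda_k$-continuous.
(b) For every $(j,k)\in\cJ\cK$, the map $y\mapsto F_{Y_j|X_j}(y|\cdot)$ from
$(\cY_j,\rho)$ to $(\cF,\lambda_k)$ is uniformly continuous.}

\begin{theorem}[Limit laws of counterfactual distributions and quantiles; CFM,
Theorem 4.1]\label{thm:main}
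Assume Conditions S and D.

(1) In $\ell^\infty(\cY\cJ\cK)$,
\begin{align*}
\sqrt n(\widehat F_\jk-F_\jk)(y)\wto\bar Z_{jk}(y)
:={}&\sqrt{s_j}\int Z_j(y,x)\,dF_{X_k}(x)\\
&+\sqrt{s_k}\,G_k(F_{Y_j|X_j}(y|\cdot)).
\end{align*}

(2) Let $\cT\subset(0,1)$. Assume also, for each $(j,k)$, that $F_\jk$ has a
positive continuous density $f_\jk$ on an interval $[a,b]$, and that for some
$\epsilon>0$ the $\epsilon$-enlargement of $\{Q_\jk(\tau):\tau\in\cT\}$ lies in
$[a,b]$ and in $\cY_j$. Then, in $\ell^\infty(\cT\cJ\cK)$,
\[
\sqrt n(\widehat Q_\jk-Q_\jk)(\tau)\wto V_{jk}(\tau)
:=-\frac{\bar Z_{jk}(Q_\jk(\tau))}{f_\jk(Q_\jk(\tau))}.
\]
Both limits are tight Gaussian processes with mean zero. Almost surely,
$\bar Z_{jk}$ is uniformly $\rho$-continuous on $\cY_j$ and $V_{jk}$ is
uniformly continuous on $\cT$.
\end{theorem}

This is the main theorem of CFM. We obtain part (1) from the identity
\eqref{eq:intro} and Lemma \ref{lem:average}, and part (2) from part (1) and
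Lemma \ref{lem:sign}. Both lemmas are deterministic.

\begin{remark}[What the proof uses]
The proof needs less than Condition D. Let $\cR$ be the class of rectangles. It
is enough that the processes $\widehat Z_j$ and
$y\mapsto\widehat G_k(F_{Y_j|X_j}(y|\cdot))$ converge jointly to a tight limit
with uniformly $\rho$-continuous paths, and that
$\sup_{R\in\cR}|\widehat F_{X_k}(R)-F_{X_k}(R)|\to_\Pr0$, at any rate. So no
central limit theorem over rectangles is required. Gaussianity of the first
stage limit serves only to show that $\bar Z_{jk}$ and $V_{jk}$ are Gaussian.
\qed
\end{remark}

\begin{remark}[The role of rearrangement]
Lemma \ref{lem:sign} gives the same bound for every choice of $B_{jk}$, and also
for the first point at which the unsorted curve $\widehat F_\jk$ reaches $\tau$.
Hence all these quantile estimators agree up to $o_\Pr(n^{-1/2})$, uniformly on
$\cT$. \qed
\end{remark}

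\subsection{Validity of resampling methods}

Let $\vartheta=(F_{Y_j|X_j},F_{X_k}:j\in\cJ,k\in\cK)$, and let
$\widehat\vartheta$ be its estimator. Under Conditions S and D,
\[
S_n:=\sqrt n(\widehat\vartheta-\vartheta)\wto
S:=(\sqrt{s_j}Z_j,\sqrt{s_k}G_k:j\in\cJ,k\in\cK)
\]
in $\mathbb D:=\prod_j\ell^\infty(\cY_j\cX_j)\times\prod_k\ell^\infty(\cF)$. Let
$\phi(\vartheta)$ be one of the following parameters:
\begin{itemize}
\item[(i)] the counterfactual distribution functions, or differences of them;
\item[(ii)] the counterfactual quantile functions, or differences of them, under
the assumptions of Theorem \ref{thm:main}(2);
\item[(iii)] a functional $\psi$ of the counterfactual distribution functions,
with values in some $\ell^\infty(\mathcal W)$, that has a Hadamard derivative
$\psi'$ at the true value tangentially to the continuous functions.
\end{itemize}
Write $\mathbb Z_\phi$ for the corresponding process: $(\bar Z_{jk})$ or its
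differences, $(V_{jk})$ or its differences, or $\psi'((\bar Z_{jk}))$. Call a
first stage value \emph{admissible} if it has the form described in Section 2.2
and, in case (iii), leads to a point in the domain of $\psi$. We assume that
$\widehat\vartheta$ and its bootstrap or simulation draw $\widehat\vartheta^*$
are admissible.

\begin{theorem}[Smooth functionals and resampling; CFM, Corollaries 4.1--4.2 and
Theorem 4.2]\label{thm:boot}
Under Conditions S and D,
$\sqrt n(\phi(\widehat\vartheta)-\phi(\vartheta))\wto\mathbb Z_\phi$. If
moreover $S_n^*:=\sqrt n(\widehat\vartheta^*-\widehat\vartheta)\wto_\Pr S$ in
$\mathbb D$, then
$\sqrt n(\phi(\widehat\vartheta^*)-\phi(\widehat\vartheta))\wto_\Pr\mathbb Z_\phi$.
\end{theorem}

This second result plays no part in the proof of Theorem \ref{thm:main}. We
include it to show that the shorter route gives up nothing for inference. It
follows from the same two lemmas by the standard compactness argument behind
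Theorem 3.9.11 of van der Vaart and Wellner (1996, VW hereafter), which we write
out in Appendix \ref{app:boot}.

\section{Conclusion and directions for future work}

The limit theory for counterfactual distributions and quantiles reduces to the
continuity of an average and a comparison of signs. We have not revisited the
separate task of verifying Condition D for particular estimators, which CFM
carry out for quantile and distribution regression in their Section 5.

Fully nonparametric first stage estimators typically have no tight limit, and
then our proof of part (1) does not apply. Lemma \ref{lem:sign} remains
available, since it involves only the size and the local oscillation of the
error in the counterfactual distribution. It may be useful in that setting.

\appendix

\section{Notation}\label{app:notation}

The space $\ell^\infty(T)$ of bounded real functions on $T$ carries the supremum
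norm $\|\cdot\|$, and $\ell_m^\infty(T)$ is its subspace of Borel functions.
Finite products carry the maximum norm. A rectangle is a product of intervals,
bounded or not. We metrize probability measures by
$\|\mu-\nu\|_\cR:=\sup_{R\in\cR}|\mu(R)-\nu(R)|$.

We take $\rho(u,v):=\max_i|\arctan u_i-\arctan v_i|$. By compactness, all
metrics for the topology of the extended Euclidean space have the same uniformly
continuous functions, so this choice loses no generality. For a function $h$ on
a subset of $\R$, let
\[
\omega(h,\delta):=\sup\{|h(y)-h(y')|:|y-y'|\le\delta\}.
\]
Since $\rho(y,y')\le|y-y'|$, uniform $\rho$-continuity of $h$ implies
$\omega(h,\delta)\to0$ as $\delta\to0$.

For $F:\cY\to\R$, we set $F^\leftarrow(\tau):=\inf\{y\in\cY:F(y)\ge\tau\}$ if
$\sup F>\tau$, and $F^\leftarrow(\tau):=\sup\cY$ otherwise. This is the
convention of CFM, extended to non-monotone $F$. The increasing rearrangement
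$F^r$ of a bounded Borel function $F$ over a bounded Borel set $B$ is a
nondecreasing function on $B$ that has the same distribution as $F$ under
Lebesgue measure on $B$. Any version may be used.

Weak convergence $\wto$ is in the sense of VW, and $\to_\Pr$ is convergence in
outer probability. Probabilities and expectations are outer when necessary. We
write $X_n^*\wto_\Pr X$ if
$\sup_{h\in\mathrm{BL}_1}|E_Mh(X_n^*)-Eh(X)|\to_\Pr0$. Here $E_M$ integrates
over the resampling variables with the data held fixed, and $\mathrm{BL}_1$
consists of the $1$-Lipschitz functions with values in $[-1,1]$.

\section{Tools}

We use only the following general facts on weak convergence; see VW, Theorem
1.3.6, Example 1.4.7, Lemma 1.10.2, and Theorem 1.3.10, respectively.

\begin{lemma}[Continuous mapping and Slutsky]\label{lem:tools}
Let $X_n\wto X$ in a metric space with metric $d$, where $X$ is tight.
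\begin{itemize}
\item[(a)] If a map $\Phi$ into a metric space is continuous at each point of a
set in which $X$ takes its values, then $\Phi(X_n)\wto\Phi(X)$.
\item[(b)] If $Y_n\wto c$, a constant, in some metric space, then
$(X_n,Y_n)\wto(X,c)$.
\item[(c)] For a constant $c$, $Y_n\wto c$ is equivalent to $Y_n\to_\Pr c$. If
$d(X_n,X_n')\to_\Pr0$, then $X_n'\wto X$.
\item[(d)] If $X_n$ and $X$ take their values in a subspace, then $X_n\wto X$ in
that subspace.
\end{itemize}
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{First ingredient: continuity of averaging}

Let $\cY\subseteq\R$, and let $\cX\subseteq\R^{d_x}$ be a Borel set. For
$z\in\ell_m^\infty(\cY\cX)$ and a probability measure $\mu$ on $\cX$, define
$A(z,\mu)\in\ell^\infty(\cY)$ by
\[
A(z,\mu)(y):=\int z(y,x)\,d\mu(x).
\]

\begin{lemma}[Continuity of averaging]\label{lem:average}
The map $A$ is continuous at $(z,\mu)$ whenever $z$ is uniformly
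$\rho$-continuous.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:average}.} Cover $\cX$ by disjoint
rectangles $R_1,\dots,R_N$ of $\rho$-diameter at most $\kappa$, each containing
a point $x_i\in\cX$. Given $\eta>0$, if $\kappa$ is small enough, then
\begin{equation}\label{eq:riemann}
\Big|A(z,\nu)(y)-\sum_{i=1}^Nz(y,x_i)\,\nu(R_i)\Big|\le\eta
\end{equation}
for all $y$ and all probability measures $\nu$ on $\cX$. Taking $\nu=\mu$ and
$\nu=\mu'$, we get
\[
\|A(z',\mu')-A(z,\mu)\|\le\|z'-z\|+2\eta+N\|z\|\,\|\mu'-\mu\|_\cR,
\]
which is less than $3\eta$ for $(z',\mu')$ near $(z,\mu)$. \qed

\subsection{Second ingredient: comparison of signs}

\begin{lemma}[Linearization of quantiles]\label{lem:sign}
Let $F:\cY\to[0,1]$ be nondecreasing, with a continuous derivative $f\ge m>0$ on
$[q-\epsilon,q+\epsilon]\subseteq\cY$, and let $\tau=F(q)$. Let
$\widehat F=F+e$ be a Borel function with $\delta:=\|e\|/m<\epsilon$. Let
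$\widehat q$ be either $\widehat F^\leftarrow(\tau)$ or
$\widehat F^{r\leftarrow}(\tau)$, where the rearrangement is over a bounded
Borel set $B$ with $[q-\epsilon,q+\epsilon]\subseteq B\subseteq\cY$. Then
\[
\Big|\widehat q-q+\frac{e(q)}{f(q)}\Big|
\le t:=\frac{\omega(e,\delta)+\delta\,\omega(f,\delta)}{m}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:sign}.} The point $y_0:=q-e(q)/f(q)$
lies in $I:=[q-\delta,q+\delta]$. Put $[c_1,c_2]:=I\cap[y_0-t,y_0+t]$. We claim
that, for $y\in\cY$,
\begin{equation}\label{eq:sign}
\widehat F(y)<\tau\ \text{ if }y<c_1,
\qquad
\widehat F(y)>\tau\ \text{ if }y>c_2.
\end{equation}
If $y\notin I$, then $|F(y)-\tau|\ge m\min\{|y-q|,\epsilon\}>\|e\|$. So
$\widehat F(y)-\tau$ has the sign of $y-q$, which is the sign of $y-y_0$. If
$y\in I$ and $|y-y_0|>t$, then by the mean value theorem
\begin{align*}
|\widehat F(y)-\tau-f(q)(y-y_0)|
&\le|e(y)-e(q)|+|F(y)-F(q)-f(q)(y-q)|\\
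&\le mt<f(q)\,|y-y_0|,
\end{align*}
and again $\widehat F(y)-\tau$ has the sign of $y-y_0$. This proves
\eqref{eq:sign}.

Both $\cY$ and $B$ contain a neighborhood of $[c_1,c_2]$. By \eqref{eq:sign},
$\widehat F$ exceeds $\tau$ on a subset of $B$ of positive measure, and hence so
does $\widehat F^r$. Thus both left-inverses are given by the infimum formula,
and $\widehat F^\leftarrow(\tau)\in[c_1,c_2]$ is immediate. For
$\widehat q=\widehat F^{r\leftarrow}(\tau)$,
\[
\Leb\{y\in B:y<\widehat q\}
=\Leb\{y\in B:\widehat F^r(y)<\tau\}
=\Leb\{y\in B:\widehat F(y)<\tau\}.
\]
By \eqref{eq:sign}, the last number lies between $\Leb\{y\in B:y<c_1\}$ and
$\Leb\{y\in B:y<c_2\}$, so again $\widehat q\in[c_1,c_2]$. In both cases
$|\widehat q-y_0|\le t$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We write the argument for one pair $(j,k)$. Each step applies a continuous map
or discards an $o_\Pr(1)$ term, so it can be performed for the finitely many
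pairs at once, and all limits hold jointly. We abbreviate $F_\jk$, $Q_\jk$,
$f_\jk$, $F_{Y_j|X_j}$, $F_{X_k}$, $\cY_j$, $\cX_k$ to $F$, $Q$, $f$, $F_{Y|X}$,
$F_X$, $\cY$, $\cX$, and likewise for the estimators and the limits.

\medskip
\textsc{Step 1.} (Distributions). For $(y,x)\in\cY\cX$, put
\begin{align*}
W_n(y,x)&:=\sqrt{n/n_j}\,\widehat Z_j(y,x),
& U_n(y)&:=\sqrt{n/n_k}\,\widehat G_k(F_{Y|X}(y|\cdot)),\\
W(y,x)&:=\sqrt{s_j}\,Z_j(y,x),
& U(y)&:=\sqrt{s_k}\,G_k(F_{Y|X}(y|\cdot)).
\end{align*}
Adding and subtracting $\int F_{Y|X}(y|x)\,d\widehat F_X(x)$ gives the identity
\begin{equation}\label{eq:identity}
H_n:=\sqrt n(\widehat F-F)=A(W_n,\widehat F_X)+U_n.
\end{equation}
By Conditions S and D(a), $(W_n,U_n)\wto(W,U)$ and
$\|\widehat F_X-F_X\|_\cR\le n_k^{-1/2}\|\widehat G_k\|\to_\Pr0$. Hence
$(W_n,U_n,\widehat F_X)\wto(W,U,F_X)$ by Slutsky's lemma. Since $W$ is a.s.
uniformly $\rho$-continuous, Lemma \ref{lem:average} and the continuous mapping
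theorem yield
\[
H_n\wto A(W,F_X)+U=\bar Z.
\]

The limit is tight, being a continuous image of $(W,U)$. It is a.s. uniformly
$\rho$-continuous, because $W$ is, and $U$ is by Condition D(a)--(b). Letting
$\kappa\to0$ in \eqref{eq:riemann} shows that each $\bar Z(y)$ is an a.s. limit
of finite linear combinations of coordinates of $(Z_j,G_k)$. So the limit is
Gaussian with mean zero, jointly over all pairs.

\medskip
\textsc{Step 2.} (Quantiles). Let $m:=\min_{[a,b]}f>0$ and
$\delta_n:=\|H_n\|/(m\sqrt n)$, so that $\delta_n\to_\Pr0$. For $\tau\in\cT$,
the point $Q(\tau)$ is interior to $\cY$ and $F$ is continuous there, so
$F(Q(\tau))=\tau$. On the event $\{\delta_n<\epsilon\}$, Lemma \ref{lem:sign}
with $e=H_n/\sqrt n$ gives
\begin{equation}\label{eq:bahadur}
\sup_{\tau\in\cT}\Big|\sqrt n(\widehat Q-Q)(\tau)
+\frac{H_n(Q(\tau))}{f(Q(\tau))}\Big|\le\Omega(H_n,\delta_n),
\end{equation}
where
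\[
\Omega(h,\delta):=\frac{\omega(h,\delta)}{m}+\frac{\|h\|\,\omega(f,\delta)}{m^2}
\]
and the modulus of $f$ is taken on $[a,b]$. Since
$\omega(h',\delta)\le2\|h'-h\|+\omega(h,\delta)$, the map $\Omega$ is
continuous, with value zero, at $(h,0)$ for every uniformly continuous $h$. As
$(H_n,\delta_n)\wto(\bar Z,0)$, the continuous mapping theorem gives
$\Omega(H_n,\delta_n)\to_\Pr0$. The map $h\mapsto-(h/f)\circ Q$ is bounded and
linear, so
\[
\sqrt n(\widehat Q-Q)=-(H_n/f)\circ Q+o_\Pr(1)\wto-(\bar Z/f)\circ Q=V.
\]
The process $V$ inherits tightness, Gaussianity, and mean zero from $\bar Z$. It
is a.s. uniformly continuous, because $\bar Z/f$ is so on $\cY\cap[a,b]$ and
$|Q(\tau)-Q(\tau')|\le|\tau-\tau'|/m$ on $\cT$. \qed

\section{Proof of Theorem \ref{thm:boot}}\label{app:boot}

Let $\mathbb D_0\subseteq\mathbb D$ be the closed subspace of elements whose
components are uniformly continuous, with respect to $\rho$ or $\lambda_k$ as
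appropriate. Then $S\in\mathbb D_0$ a.s.

\medskip
\textsc{Step 1.} (Nonrandom first stages). Suppose that, along a subsequence,
$v_n\to v\in\mathbb D_0$ and $\vartheta+v_n/\sqrt n$ is admissible. Use this
nonrandom value as the first stage, and let $z_j$ and $\gamma_k$ be the
components of $v$. By \eqref{eq:identity} and Lemma \ref{lem:average}, $H_n$
converges uniformly to the uniformly continuous function
\[
H(y)=A(z_j,F_{X_k})(y)+\gamma_k(F_{Y_j|X_j}(y|\cdot)).
\]
This settles case (i) of the following statement. Case (ii) follows from
\eqref{eq:bahadur}, with limit $-(H/f)\circ Q$, and case (iii) from the
definition of $\psi'$:
\begin{equation}\label{eq:nonrandom}
\sqrt n\,\{\phi(\vartheta+v_n/\sqrt n)-\phi(\vartheta)\}\to Lv.
\end{equation}
Here $L$ is a bounded linear map on $\mathbb D_0$ with $LS=\mathbb Z_\phi$. It
takes values in an $\ell^\infty$ space, so the Hahn--Banach theorem, applied to
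each coordinate, extends it to a bounded linear map on $\mathbb D$.

\medskip
\textsc{Step 2.} (Uniformity near compact sets). When $\vartheta+v/\sqrt n$ is
admissible, let
\[
r_n(v):=\big\|\sqrt n\,\{\phi(\vartheta+v/\sqrt n)-\phi(\vartheta)\}-Lv\big\|.
\]
Fix $\eta>0$ and a compact set $K\subseteq\mathbb D_0$ with $0\in K$ and
$\Pr(S\notin K)\le\eta$. There is $\kappa>0$ such that, for all large $n$,
$r_n\le\eta$ wherever it is defined within distance $2\kappa$ of $K+K$.
Otherwise, by compactness of $K+K$, some sequence with $r_n(v_n)>\eta$ would
converge along a subsequence to a point of $\mathbb D_0$, contrary to
\eqref{eq:nonrandom}.

Put $u(v):=\min\{1,\operatorname{dist}(v,K)/\kappa\}$. This function is bounded
and Lipschitz, so
\[
\limsup_n\Pr(u(S_n)=1)\le Eu(S)\le\eta.
\]
For large $n$, $r_n(S_n)\le\eta$ on the event $\{u(S_n)<1\}$. Since $\eta$ is
arbitrary, $r_n(S_n)\to_\Pr0$, which proves the first claim.

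\medskip
\textsc{Step 3.} (Bootstrap). Let
$T_n^*:=\sqrt n(\phi(\widehat\vartheta^*)-\phi(\widehat\vartheta))$, and let $n$
be large. If $u(S_n)<1$ and $u(S_n^*)<1$, then
$\|T_n^*-LS_n^*\|\le r_n(S_n+S_n^*)+r_n(S_n)\le2\eta$. Therefore, on the event
$\{u(S_n)<1\}$,
\begin{align*}
\sup_{h\in\mathrm{BL}_1}|E_Mh(T_n^*)-Eh(LS)|
\le{}&2\eta+2E_Mu(S_n^*)\\
&+\sup_{h\in\mathrm{BL}_1}|E_Mh(LS_n^*)-Eh(LS)|.
\end{align*}
The functions $u$ and $h\circ L$ belong to a fixed multiple of $\mathrm{BL}_1$.
Since $S_n^*\wto_\Pr S$, the right side is at most $4\eta+o_\Pr(1)$. The
excluded event has probability at most $\eta+o(1)$, and $\eta$ is arbitrary.
\qed

\begin{thebibliography}{99}

\bibitem{Bah} Bahadur, R. R. (1966): ``A Note on Quantiles in Large Samples,''
\emph{Annals of Mathematical Statistics}, 37, 577--580.

\bibitem{BZ} Beutner, E., and H. Z\"ahle (2014): ``Continuous Mapping Approach
to the Asymptotics of $U$- and $V$-Statistics,'' \emph{Bernoulli}, 20, 846--877.

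\bibitem{CFG} Chernozhukov, V., I. Fern\'andez-Val, and A. Galichon (2010):
``Quantile and Probability Curves Without Crossing,'' \emph{Econometrica}, 78,
1093--1125. arXiv:0704.3649.

\bibitem{CFM} Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013):
``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81,
2205--2268. arXiv:0904.0951.

\bibitem{DP} Daouia, A., and B. U. Park (2013): ``On Projection-Type Estimators
of Multivariate Isotonic Functions,'' \emph{Scandinavian Journal of Statistics},
40, 363--386.

\bibitem{DFL} DiNardo, J., N. Fortin, and T. Lemieux (1996): ``Labor Market
Institutions and the Distribution of Wages, 1973--1992: A Semiparametric
Approach,'' \emph{Econometrica}, 64, 1001--1044.

\bibitem{DG} Doss, H., and R. D. Gill (1992): ``An Elementary Approach to Weak
Convergence for Quantile Processes, With Applications to Censored Survival
Data,'' \emph{Journal of the American Statistical Association}, 87, 869--877.

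\bibitem{Gho} Ghosh, J. K. (1971): ``A New Proof of the Bahadur Representation
of Quantiles and an Application,'' \emph{Annals of Mathematical Statistics}, 42,
1957--1961.

\bibitem{MM} Machado, J. A. F., and J. Mata (2005): ``Counterfactual
Decomposition of Changes in Wage Distributions Using Quantile Regression,''
\emph{Journal of Applied Econometrics}, 20, 445--465.

\bibitem{Puh} Puhalskii, A. (1994): ``On the Invariance Principle for the First
Passage Time,'' \emph{Mathematics of Operations Research}, 19, 946--954.

\bibitem{RR} Ranga Rao, R. (1962): ``Relations Between Weak and Uniform
Convergence of Measures With Applications,'' \emph{Annals of Mathematical
Statistics}, 33, 659--680.

\bibitem{Sto} Stock, J. H. (1989): ``Nonparametric Policy Analysis,''
\emph{Journal of the American Statistical Association}, 84, 567--575.

\bibitem{VW} van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak
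Convergence and Empirical Processes}. New York: Springer.

\bibitem{Ver} Vervaat, W. (1972): ``Functional Central Limit Theorems for
Processes With Positive Drift and Their Inverses,'' \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete}, 23, 245--253.

\bibitem{WLC} Westling, T., M. J. van der Laan, and M. Carone (2020):
``Correcting an Estimator of a Multivariate Monotone Function With Isotonic
Regression,'' \emph{Electronic Journal of Statistics}, 14, 3032--3069.
arXiv:1810.09022.

\end{thebibliography}

\end{document}
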